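\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgm}{\operatorname{sgm}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Marginal Inference with Mean-Field Potts Clique Potentials:\\ Matching Upper and Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collective model couples $n$ individually tractable instances by rewarding agreement on properties of their labelings. With Potts potentials, MAP inference is NP-hard for a single clique and every positive coupling. We determine the cost of \emph{marginal} inference in these models as a function of the coupling strength.

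Suppose that each instance takes part in a bounded number of properties and that all couplings lie in $[0,\beta/n]$, where $\beta\ge1$ and $n/\beta$ exceeds a suitable constant. The instance weights and the number of property values are arbitrary. We give a randomized algorithm that approximates the partition function within a factor $1\pm\eps$, and samples within total variation $\eps$, in time $(\beta+\log n)^{O(\beta)}$ times a polynomial in the input size and $1/\eps$. No concavity or high-temperature condition is needed. The main tool integrates the exponential of a polynomial of degree $k$ over a $d$-dimensional cube in time polynomial in $k^d$ and the magnitude of the coefficients. It also gives a deterministic scheme for attractive interactions of low rank with bounded features.

Under the randomized Exponential Time Hypothesis our running time is optimal up to the constant in the exponent. This holds for one clique, and even for estimating $\log Z$ within $n^{0.9}$. Under that hypothesis, polynomial time therefore extends to couplings of order $\log n/(n\log\log n)$ and no further. The lower bound rests on a three-valued Potts clique whose limiting free energy is maximized on an entire circle.
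\end{abstract}

\section{Introduction}

Gupta, Sarawagi and Diwan~\cite{GSD} proposed a general way of labeling many structured instances jointly. Each instance has its own tractable Markov random field (MRF). A \emph{property} maps the labeling of an instance to a discrete value, and a symmetric clique potential rewards instances for agreeing on that value. Their principal potential is the Potts potential $\lambda\sum_v n_v^2$, where $n_v$ counts the instances that take value $v$.

\medskip
\noindent{\bf Example:} In a list of publications, one property may return the field that follows the title, and another the token that precedes it. Records on one page tend to agree on both. The second property ranges over a whole vocabulary. An algorithm that is exponential in the number of values is therefore of little use.

\medskip
The algorithms of~\cite{GSD} are for MAP inference. That paper shows that one Potts clique is NP-hard and gives a $\frac{13}{15}$-approximation for it. Several cliques are combined by message passing, for which no guarantee is given. Training $\lambda$ is left as future work, because it needs repeated inference in the joint model. Maximum-likelihood training, like any calibrated confidence in an extracted field, requires marginals and the partition function $Z$.

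We ask how strongly the instances can be coupled before these quantities become intractable. The natural scale is $\lambda=\beta/n$, at which the clique and the individual instances contribute comparably. The CoNLL clique experiments of~\cite{GSD} use $\lambda=0.9/n$. Once $\beta$ exceeds a constant, the model can have many phases, and its variational objective is no longer concave.

Table~\ref{tab} summarizes the relevant algorithms. Dynamic programming over counts is exact, and is very fast for binary labels~\cite{Tarlow}, but its exponent grows with the number of values. Mean-field methods approximate $\log Z$ with an additive error that grows with $n$~\cite{BM,JKR}. Counting schemes based on log-concavity~\cite{CL} handle concave weights on counts, whereas the Potts potential is convex. On general graphs, the ferromagnetic Potts model with local fields is NP-hard to approximate already for three labels~\cite{GJ}.

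The closest work is that of Koehler, Lee and Risteski~\cite{KLR}. They treat Ising models whose interaction matrix $J$ has $d$ large eigenvalues. They linearize those $d$ directions with auxiliary fields and place a grid on the fields, which costs $(n\|J\|)^{O(d)}$. Their method also tolerates a high-temperature remainder of full rank, which we do not treat. We use the same linearization, but we avoid enumerating the grid.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l}
\hline
{\bf Method} & {\bf Model} & {\bf Factor beyond polynomial time}\\
\hline
Dynamic programming & one clique, $R$ values & $n^{O(R)}$\\
Grid over fields~\cite{KLR} & Ising, $d$ large eigenvalues & $(n\|J\|)^{O(d)}$\\
Theorem~\ref{thm:rank} & $d$ bounded features & $(d+\beta+\log(n/\eps))^{O(d)}$\\
Theorem~\ref{thm:main} & collective Potts, any ranges & $(\beta+\log n)^{O(\beta)}$\\
\hline
\end{tabular}
\caption{\label{tab}Algorithms for the partition function.}
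\end{table}

\subsection*{Contributions}

Our first contribution is an approximation scheme for the whole collective model (Theorem~\ref{thm:main}). It requires that each instance belong to at most a fixed number $K$ of properties, that the couplings lie in $[0,\beta/n]$, and that $n\ge10^6K^2\beta$. The factor $(\beta+\log n)^{O(\beta)}$ in its running time is at most $(2\beta)^{O(\beta)}n$. So the problem is fixed-parameter tractable in $\beta$, however many values there are, and it is solvable in polynomial time for $\beta=O(\log n/\log\log n)$.

The same tools apply to attractive interactions given by $d$ bounded features (Theorem~\ref{thm:rank}). For example, consider a Hopfield network with $d$ patterns and arbitrary external fields, at fixed temperature and accuracy. Its partition function can be approximated in deterministic polynomial time for $d=O(\log n/\log\log n)$. The grid method is polynomial only for constant $d$.

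Our second contribution is a matching lower bound under the randomized Exponential Time Hypothesis (Theorem~\ref{thm:lower}). Gadgets with two stable phases would store only one bit per unit of $\beta$. We build a gadget of constant strength with a circle of phases, on which $\Omega(\log\log n)$ bits can be stored and read. Thus the $\log n$ in the base of the upper bound is necessary.

\subsection*{Outline}

Section~\ref{sec:model} defines the model. Section~\ref{sec:int} develops the integration algorithm and solves the easier low-rank case. Section~\ref{sec:alg} handles unbounded ranges. Section~\ref{sec:lower} proves tightness, and Section~\ref{sec:conc} concludes.

\section{Collective Inference with Potts Potentials}
\label{sec:model}

\begin{definition}
A \emph{collective Potts model} has $n$ instances and a finite set $\CC$ of \emph{coordinates}. Instance $i$ has a list of \emph{options}. Option $y$ has a rational weight $w_i(y)>0$ and a set $S_i(y)\subseteq\CC$ of size at most $K$. Each coordinate $c$ occurs in some option and has a rational coupling $0<\lambda_c\le\beta/n$, where $\beta\ge1$. For a choice $\vy=(y_1,\dots,y_n)$ of options, let $n_c=|\{i:c\in S_i(y_i)\}|$ and
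\[
W(\vy)=\prod_i w_i(y_i)\,\exp\Big(\sum_c\lambda_cn_c^2\Big),\qquad Z=\sum_{\vy}W(\vy).
\]
The Gibbs distribution is $W/Z$. We write $L$ for the input length.
\end{definition}

A coordinate stands for a property together with one of its values. An option stands for a tuple of values of the properties that apply to the instance. Its weight is the total weight of the MRF labelings that produce the tuple. For decomposable properties on MRFs of bounded treewidth, these weights are obtained by replacing maxima with sums in the property-aware messages of~\cite{GSD}. For fixed $K$ the lists have polynomial length.

A \emph{single clique} is the case in which every option has one coordinate and all couplings equal $\lambda$. We then call the instances vertices and the $R=|\CC|$ coordinates values.

For a field $h\in\RR^{\CC}$, write $h(S)=\sum_{c\in S}h_c$ and define
\begin{gather*}
Z_i(h)=\sum_yw_i(y)e^{h(S_i(y))},\qquad A(h)=\sum_i\log Z_i(h),\\
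\Phi(h)=A(h)-\sum_c\frac{h_c^2}{4\lambda_c}.
\end{gather*}
Let $\nu_h$ be the product distribution in which instance $i$ chooses $y$ with probability $w_i(y)e^{h(S_i(y))}/Z_i(h)$. Its expected counts are $m_c(h)=\partial A/\partial h_c$, and $\sum_cm_c(h)\le Kn$. The field \emph{induced} by $\vy$ is $t_c(\vy)=2\lambda_cn_c$, and it satisfies $\|t\|_1\le2K\beta$. Expanding the square gives, for every $h$ and $\vy$,
\begin{equation}
\label{eq:id}
W(\vy)=\nu_h(\vy)\exp\Big(\Phi(h)+\sum_c\frac{(t_c(\vy)-h_c)^2}{4\lambda_c}\Big).
\end{equation}
This identity underlies the classical Hubbard--Stratonovich transformation.

\begin{claim}
\label{cl:mf}
$\max_h\Phi(h)\le\log Z\le\max_h\Phi(h)+|\CC|\log(n+1)$.
\end{claim}
\begin{proof}
Sum \eqref{eq:id} over $\vy$ for the first inequality. For the second, sum it over the $\vy$ with a given count vector, taking $h=t(\vy)$. There are at most $(n+1)^{|\CC|}$ count vectors.
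\end{proof}

\begin{claim}
\label{cl:complex}
Let $\theta$ be real. Then $A$ extends holomorphically to the complex fields with $\|h-\theta\|_\infty\le1/(20K)$. For these fields,
\[
|A(h)-A(\theta)|\le n,\qquad |m_c(h)|\le2m_c(\theta),\qquad
\sum_{c'}\Big|\frac{\partial m_c}{\partial h_{c'}}(h)\Big|\le6Km_c(\theta).
\]
\end{claim}
\begin{proof}
Passing from $\theta$ to $h$ multiplies each term of $Z_i$ by a number within $0.06$ of $1$. Hence $|Z_i(h)/Z_i(\theta)-1|\le0.06$, which gives the extension and the first bound. Each complex ``probability'' of an option under $h$ has modulus at most twice its probability under $\theta$. This gives the second bound. The derivative is a sum over instances of $\Pr(c,c')-\Pr(c)\Pr(c')$. After summing over $c'$ and the instances, the two terms contribute at most $2Km_c(\theta)$ and $4Km_c(\theta)$.
\end{proof}

\section{Integrating over a Few Fields}
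\label{sec:int}

The function $e^{\Phi}$ varies on the scale $n^{-1/2}$, so a grid over $d$ fields needs $n^{\Omega(d)}$ points. The function $\Phi$ itself is analytic, and is locally close to a polynomial of logarithmic degree. We therefore integrate the exponential of a polynomial directly.

Integration by parts leaves only a bounded number of independent moments. This idea is familiar from the holonomic gradient method~\cite{HGM} and from period computations for volumes~\cite{LMS}. The point of the version below is that its recurrence never becomes singular, which yields a bound on bit complexity. Write $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$.

\begin{theorem}
\label{thm:int}
Let $P$ be a rational polynomial in $d$ variables, of degree at most $k$, with $\|P\|_1\le B$. Here $k\ge2$ and $B\ge1$. Then $\int_{[-1,1]^d}e^{P}$ can be computed to relative error $2^{-b}$ in time polynomial in $k^d$, $B$, $b$ and the input length.
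\end{theorem}
\begin{proof}
Put $S(\xi)=\sum_i\xi_i^k$ and $Q=P-S=\sum_\gamma q_\gamma\xi^\gamma$. Define
\[
I_{j,\alpha}=\int_{[-1,1]^d}\xi^\alpha\,\frac{Q^j}{j!}\,e^{S}\,d\xi,\qquad I_{-1,\alpha}=0.
\]
The desired integral equals $\sum_jI_{j,0}$ and is at least $e^{-B}$. Since $|I_{j,0}|\le(2e)^d(B+d)^j/j!$, it suffices to sum up to $j=J=O(B+d+b)$.

We compute $I_{j,\alpha}$ for $j\le J$ and $|\alpha|\le D:=(d+1)k$, in order of increasing $j$ and then of increasing $|\alpha|$. There are $\binom{D+d}{d}=k^{O(d)}$ such $\alpha$. Each $I_{0,\alpha}$ is a product of one-dimensional integrals, which are computed by power series. Now let $j\ge1$.

\emph{Case 1: $\alpha_i\le k$ for all $i$.} We use
\[
jI_{j,\alpha}=\sum_\gamma q_\gamma I_{j-1,\alpha+\gamma}.
\]
All terms on the right are available, because $|\alpha+\gamma|\le dk+k$.

\emph{Case 2: $\alpha_i\ge k+1$ for some $i$.} Put $\alpha'=\alpha-(k+1)e_i$. The function $(1-\xi_i^2)\xi^{\alpha'}e^SQ^j/j!$ vanishes at $\xi_i=\pm1$, so its derivative in $\xi_i$ integrates to zero. This says that
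\begin{align*}
kI_{j,\alpha}={}&\alpha'_iI_{j,\alpha'-e_i}-(\alpha'_i+2)I_{j,\alpha'+e_i}+kI_{j,\alpha'+(k-1)e_i}\\
&+\sum_\gamma\gamma_iq_\gamma\big(I_{j-1,\alpha'+\gamma-e_i}-I_{j-1,\alpha'+\gamma+e_i}\big),
\end{align*}
where terms with a zero coefficient are omitted. The moments of order $j$ on the right have degree less than $|\alpha|$. Those of order $j-1$ have degree at most $|\alpha|$. So all of them are available.

Each step forms a linear combination whose coefficients have absolute sum $\poly(B,D)$. Every chain of dependencies has length at most $(J+1)(D+1)$. Absolute errors are therefore amplified by at most $\poly(B,D)^{(J+1)(D+1)}$, and polynomially many bits suffice.
\end{proof}

\begin{claim}
\label{cl:sample}
For $P$ as in Theorem~\ref{thm:int}, we can sample from a density $f\ge e^{-4}e^{P}/\int e^P$ on $[-1,1]^d$, and report the value of $f$ at the sample. The time is polynomial in $k^d$, $B$ and the input length.
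\end{claim}
\begin{proof}
Divide each axis into $O(dkB)$ equal intervals of length $\Delta\le1/(dkB)$. Moving one variable by at most $\Delta$ changes $P$ by at most $1/d$. Let $J_j(\xi_1,\dots,\xi_j)$ be the integral of $e^P$ over the remaining variables.

At step $j$, the earlier variables have been fixed at midpoints of intervals. For every midpoint $s$, compute $J_j(\xi_1,\dots,\xi_{j-1},s)$ within a factor $e^{\pm1/d}$ by Theorem~\ref{thm:int}. Choose $\xi_j$ with probability proportional to these estimates. At the end, output a uniform point of the chosen small cube.

The sum $\Delta\sum_sJ_j(\xi_1,\dots,\xi_{j-1},s)$ is within a factor $e^{\pm1/d}$ of $J_{j-1}$. So the product of the $d$ conditional densities telescopes to at least $e^{-3}J_d/J_0$. Moving from the midpoint to the output costs a further factor of at most $e$.
\end{proof}

\begin{claim}
\label{cl:poly}
Let $0<\delta\le1\le M$. Let $g$ be holomorphic and bounded by $M$ on the polydisc $\|\xi\|_\infty<25$ in $\mathbb{C}^d$, and real at real points. From $(k+1)^d$ approximate evaluations of $g$, where $k=O(d+\log(M/\delta))$, we can compute a rational polynomial $P$ of degree at most $k$ such that $\|P\|_1\le2^dM+1$ and $|P-g|\le\delta$ on $[-1,1]^d$.
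\end{claim}
\begin{proof}
The Taylor coefficients satisfy $|g_\alpha|\le M25^{-|\alpha|}$. Hence $\sum_\alpha|g_\alpha|\le2^dM$ and $\sum_{|\alpha|>k}|g_\alpha|\le2^dM12^{-k}$. Choose $k\ge2$ so that the second sum is at most $\delta/3$.

Evaluate $g$ at all points whose coordinates are $(k+1)$-th roots of unity. The discrete Fourier transform returns the sums of the $g_\gamma$ over $\gamma\equiv\alpha\pmod{k+1}$. Use these as the coefficients of $P$ for $|\alpha|\le k$. Truncation and aliasing each contribute at most $\delta/3$ in the coefficient norm. Accuracy $\delta/(3(k+1)^d)$ in each coefficient accounts for the rest.
\end{proof}

These tools already settle the case of few fields.

\begin{theorem}
\label{thm:rank}
Let each option carry a rational vector $a_i(y)\in[-1,1]^d$, let $\beta\ge1$, and let
\[
Z=\sum_{\vy}\prod_iw_i(y_i)\exp\Big(\frac\beta n\Big\|\sum_ia_i(y_i)\Big\|_2^2\Big).
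\]
For $0<\eps\le1/2$, $Z$ can be computed deterministically within a factor $1\pm\eps$ in time $(d+\beta+\log(n/\eps))^{O(d)}\poly(L)$.
\end{theorem}
\begin{proof}
Put $\lambda=\beta/n$, and define $\Phi$ with $\langle h,a_i(y)\rangle$ in place of $h(S_i(y))$. Identity~\eqref{eq:id} holds with $t=2\lambda\sum_ia_i(y_i)$. It shows that $(4\pi\lambda)^{-d/2}e^{\Phi}/Z$ is a mixture of Gaussian densities, with centers in $[-2\beta,2\beta]^d$ and covariance $2\lambda I$. All but $\eps/4$ of its mass therefore lies in a cube of side $\poly(d,\beta,\log(1/\eps))$.

Tile this cube with cubes of half-side $1/(500d)$. For a tile with center $\theta$, put $g(\xi)=\Phi(\theta+\xi/(500d))-\Phi(\theta)$. If $\|\xi\|_\infty<25$, the exponent of each option moves by at most $1/20$. As in Claim~\ref{cl:complex}, $g$ is then holomorphic, and it is bounded by $n\cdot\poly(d,\beta,\log(1/\eps))$. Apply Claim~\ref{cl:poly} with $\delta=\eps/8$ and Theorem~\ref{thm:int} to each tile, and add the results.
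\end{proof}

\section{An Algorithm for Unbounded Ranges}
\label{sec:alg}

\begin{theorem}
\label{thm:main}
Fix $K$. There is a randomized algorithm that, given $0<\eps<1$ and a collective Potts model with $n\ge10^6K^2\beta$, runs in time
\[
(\beta+\log n)^{O(\beta)}\,\poly(L,1/\eps)
\]
and returns
\begin{enumerate}
\item[(a)] an estimate that lies within a factor $1\pm\eps$ of $Z$ with probability at least $3/4$;
\item[(b)] a sample whose law is within total variation $\eps$ of the Gibbs distribution.
\end{enumerate}
The constant in the exponent depends only on $K$.
\end{theorem}

Restricting an instance to one option gives another model of the same kind, so marginals can also be approximated to relative error $\eps$. If $n<10^6K^2\beta$, importance sampling from $\nu_0$ takes time $e^{O(\beta^2)}\poly(L,1/\eps)$, since the clique factor lies in $[1,e^{K\beta n}]$.

The proof groups the assignments into cells by their rounded induced fields, and shows that few cells matter. Inside a cell only $O(\beta)$ fields are free. The remaining fields are essentially determined by those, through a contraction. Describing such models by mixtures of product measures is in the spirit of~\cite{EG}.

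Throughout this section $\eta=1/(1000K)$, so that $\lambda_c\le\eta^2$ for every $c$. Implied constants may depend on $K$.

\subsection{A short list of cells}

Call $\theta$ \emph{admissible} if its entries are nonnegative multiples of $\eta$, with $\theta_c\le2\lambda_cn$ for all $c$ and $\|\theta\|_1\le2K\beta$. The \emph{cell} of $\theta$ consists of the $\vy$ with $\theta_c\le t_c(\vy)<\theta_c+\eta$ for all $c$. The cells partition the assignments. Let $Z_\theta$ be the total weight of a cell. There may be $|\CC|^{\Omega(\beta)}$ cells, so we cannot visit them all.

\begin{claim}
\label{cl:list}
In time $(2\beta)^{O(\beta)}\poly(L,1/\eps)$ we can find a list $\LL$ of at most $(2\beta)^{O(\beta)}/\eps$ admissible vectors such that $\sum_{\theta\notin\LL}Z_\theta\le\eps Z$.
\end{claim}
\begin{proof}
Put $u=\eta n/(2\beta)$, so that $u/K\ge2$. Fix an admissible $\theta$, and let its support have size $s$. Then $s\le2K\beta/\eta$, so $su\le Kn$.

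We first bound $Z_\theta$. In the cell, $(t_c-\theta_c)^2\le\eta t_c$, so the sum in \eqref{eq:id} at $h=\theta$ is at most $\eta Kn/2\le n$. Also $e^{\Phi(\theta)}\le Z$. Therefore
\[
Z_\theta/Z\le e^n\,\nu_\theta\big(n_c\ge u\text{ for all }c\in\supp\theta\big).
\]
Put $\tau_c=\max(1,u/m_c(\theta))$ on the support and $\tau_c=1$ elsewhere. If $|S|\le K$, the inequality of arithmetic and geometric means gives $\prod_{c\in S}\tau_c^{1/K}\le1+\frac1K\sum_{c\in S}(\tau_c-1)$. By independence of the instances,
\[
\E_{\nu_\theta}\prod_c\tau_c^{n_c/K}\le\exp\Big(\frac1K\sum_c(\tau_c-1)m_c(\theta)\Big)\le e^{su/K}\le e^n.
\]
Markov's inequality now yields
\begin{equation}
\label{eq:cell}
\frac{Z_\theta}{Z}\le\Big(e^{4K\beta/\eta}\prod_{c\in\supp\theta}\frac{m_c(\theta)}{u}\Big)^{u/K}.
\end{equation}

Next we arrange the admissible vectors in a tree. Order the support as $c_1,\dots,c_s$ by nonincreasing $\theta_c$, breaking ties in a fixed way. Let $\theta^{(j)}$ keep only the first $j$ of these entries. The parent of $\theta$ is $\theta^{(s-1)}$, and the root is $0$. A nonzero entry has at most $\ell=\lfloor2\beta/\eta\rfloor$ possible levels. Define
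\[
q(\theta)=\prod_{j=1}^s\frac{m_{c_j}(\theta^{(j-1)})}{2\ell Kn}.
\]
The values of $q$ at the children of $\theta$ sum to at most $q(\theta)/2$. Hence $\sum_\theta q(\theta)\le2$.

The entries of $\theta-\theta^{(j-1)}$ lie in $[0,\theta_{c_j}]$, so $m_{c_j}(\theta)\le e^{K\theta_{c_j}}m_{c_j}(\theta^{(j-1)})$. The product of these exponential factors is at most $e^{2K^2\beta}$. Substituting in \eqref{eq:cell} gives
\[
Z_\theta/Z\le(\Gamma q(\theta))^{u/K},\qquad
\Gamma=e^{4K\beta/\eta+2K^2\beta}\,(4\ell K\beta/\eta)^{2K\beta/\eta}=(2\beta)^{O(\beta)}.
\]

Put $q_0=\eps/(2\Gamma^2)$. Search the tree from the root, keeping every vector with $q\ge q_0$ and none with $q<q_0/2$. At most $4/q_0$ vectors are kept. An omitted vector has $\Gamma q(\theta)\le1$, so $Z_\theta/Z\le(\Gamma q(\theta))^2\le\Gamma^2q_0\,q(\theta)$. These bounds sum to at most $\eps$.
\end{proof}

\subsection{Eliminating the light coordinates}

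Fix an admissible $\theta$. Choose a set $H$ of \emph{heavy} coordinates as follows. It contains $\supp\theta$ and every $c$ with $2\lambda_cm_c(\theta)>\eta$. Any other member must satisfy $2\lambda_cm_c(\theta)\ge\eta/2$; this slack allows approximate comparisons. Then
\[
d:=|H|\le6K\beta/\eta=O(\beta),\qquad\lambda_c\ge\eta/(4n)\quad(c\in H).
\]
The other coordinates are \emph{light}. We write a field as $(x,z)$, where $x$ is the heavy part and $z$ the light part.

\begin{claim}
\label{cl:light}
For every complex $x$ with $\|x-\theta_H\|_\infty\le50\eta$, there is a unique $z(x)$ with $\|z(x)\|_\infty\le50\eta$ such that
\[
z_c(x)=2\lambda_cm_c(x,z(x))\qquad\text{for all light }c.
\]
It satisfies $\|z(x)\|_\infty\le2\eta$, is real for real $x$, and can be computed to $b$ bits in time $\poly(L,b)$. The function $G(x)=\Phi(x,z(x))$ is holomorphic in the interior of this polydisc, and $|G(x)-\Phi(\theta)|\le(3d+2)n$.
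\end{claim}
\begin{proof}
Since $50\eta=1/(20K)$ and $\theta$ vanishes on light coordinates, Claim~\ref{cl:complex} applies. The map $z\mapsto(2\lambda_cm_c(x,z))_c$ sends the polydisc of radius $50\eta$ into that of radius $2\eta$. Its Lipschitz constant in the maximum norm is at most $6K\eta<1/2$. Iteration from $0$ converges geometrically, and uniformly in $x$. The iterates are holomorphic in $x$ and real for real $x$, so the same holds for their limit.

For the last bound, $A$ changes by at most $n$. Each heavy quadratic term changes by at most $50\eta(2\theta_c+50\eta)/(4\lambda_c)\le3n$. The light quadratic terms total at most $\sum_c\lambda_c|m_c|^2\le2\eta Kn\le n$.
\end{proof}

Let $B_\theta=\theta_H+[-2\eta,2\eta]^H$, and for $x\in B_\theta$ put $h(x)=(x,z(x))$. The next two claims control the free fields and the fluctuations of the light counts.

\begin{claim}
\label{cl:mass}
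$\int_{B_\theta}e^{G(x)}\,dx\le(4\pi\beta/n)^{d/2}Z$.
\end{claim}
\begin{proof}
Solve \eqref{eq:id} for $\nu_{h(x)}(\vy)e^{G(x)}$, sum over $\vy$, and drop the light terms. This gives
\[
e^{G(x)}\le\sum_{\vy}W(\vy)\exp\Big(-\sum_{c\in H}\frac{(t_c(\vy)-x_c)^2}{4\lambda_c}\Big).
\]
Now integrate over all of $\RR^H$.
\end{proof}

\begin{claim}
\label{cl:fluct}
Let $x\in B_\theta$ and $h=h(x)$. Then
\[
\E_{\nu_h}\Big[\mathbf 1\{\vy\text{ is in the cell of }\theta\}\exp\Big(2\sum_{c\notin H}\lambda_c\big(n_c-m_c(h)\big)^2\Big)\Big]\le e^{14K^2\beta}.
\]
\end{claim}
\begin{proof}
Write $m_c=m_c(h)$ and $u_c=n_c-m_c$. For light $c$ we have $\lambda_cm_c\le\eta$, and in the cell $\lambda_cn_c<\eta/2$. Hence $|u_c|\le\eta/\lambda_c$ in the cell.

We linearize the squares with bounded random fields. For each light $c$, let $\zeta_c$ be $\lambda_c/\eta$ times a sum of $M_c=\lceil6\eta^2/\lambda_c\rceil\le7\eta^2/\lambda_c$ independent uniform signs. Set $\zeta_c=0$ on $H$. Then $|\zeta_c|\le7\eta$, and $\E e^{a\zeta_c}\le e^{7\lambda_ca^2/2}$ for all real $a$. Since $\log\cosh a\ge a^2/3$ for $|a|\le1$, in the cell we have
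\[
e^{2\lambda_cu_c^2}\le\cosh(\lambda_cu_c/\eta)^{M_c}=\E_\zeta e^{\zeta_cu_c}.
\]
So the expectation in the claim is at most $\E_\zeta\E_{\nu_h}e^{\langle\zeta,u\rangle}$.

Fix $\zeta$. The variable $D_i=\zeta(S_i(y_i))$ satisfies $|D_i|\le1$, so $\log\E e^{D_i}-\E D_i\le\E D_i^2$. By Cauchy--Schwarz, $\sum_i\E D_i^2\le K\sum_cm_c\zeta_c^2$. Therefore $\E_{\nu_h}e^{\langle\zeta,u\rangle}\le\prod_ce^{Km_c\zeta_c^2}$.

Write $e^{Km_c\zeta_c^2}$ as the average of $e^{\sqrt{2Km_c}\,\zeta_c\gamma}$ over a standard Gaussian $\gamma$. Because $14K\lambda_cm_c\le14K\eta<1/2$, we obtain
\[
\E_\zeta e^{Km_c\zeta_c^2}\le(1-14K\lambda_cm_c)^{-1/2}\le e^{14K\lambda_cm_c}.
\]
Finally, $\sum_c\lambda_cm_c\le K\beta$.
\end{proof}

\subsection{The estimator}

Fix a rational $\sigma$ between $\eta/(2\sqrt n)$ and $\eta/\sqrt n$. Then $\sigma\le\eta$, and $\sigma^2\le\lambda_c$ for every heavy $c$.

\medskip
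\noindent{\bf Algorithm 1: one trial.}
\begin{enumerate}
\item Choose $\theta$ uniformly from $\LL$, and form $H$.
\item Apply Claim~\ref{cl:poly}, with $\delta=1$, to $g(\xi)=G(\theta_H+2\eta\xi)-\Phi(\theta)$.
\item Use Claim~\ref{cl:sample} to draw $x\in B_\theta$ from a density $f\ge e^{-6}e^G/\int_{B_\theta}e^G$. If $H$ is empty, skip Steps 2 and 3 and take $f=1$.
\item Draw $\vy$ from $\nu_{h(x)}$.
\item If $\vy$ is in the cell of $\theta$ and $\|x-t_H(\vy)\|_\infty\le\sigma$, set
\[
X=\frac{|\LL|\,W(\vy)}{(2\sigma)^d\,f(x)\,\nu_{h(x)}(\vy)}.
\]
Otherwise set $X=0$. Return $(\vy,X)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claim~\ref{cl:light}, Step 2 produces a polynomial in $d=O(\beta)$ variables, of degree $O(\beta+\log n)$ and with $\|P\|_1\le2^{O(\beta)}n$. A trial therefore takes time $(\beta+\log n)^{O(\beta)}\poly(L)$.

For $\vy$ in the cell of $\theta$, the window $t_H(\vy)+[-\sigma,\sigma]^H$ lies inside $B_\theta$ and has volume $(2\sigma)^d$. So for every set $E$ of assignments, $\E[X\mathbf 1\{\vy\in E\}]$ is the total weight of the members of $E$ that lie in listed cells. By Claim~\ref{cl:list}, this is within $\eps Z$ of the weight of $E$.

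When $X\ne0$, identity \eqref{eq:id} and the equation defining $z(x)$ give
\[
X\le|\LL|\,\frac{e^{G(x)}}{(2\sigma)^df(x)}\,e^{d/4}\exp\Big(\sum_{c\notin H}\lambda_c\big(n_c-m_c(h(x))\big)^2\Big).
\]
By Claim~\ref{cl:mass}, the fraction is at most $e^6(\sqrt{4\pi\beta}/\eta)^dZ$. Claim~\ref{cl:fluct} then shows that $\E X^2\le VZ^2$, where $V=(2\beta)^{O(\beta)}/\eps^2$.

Run $\lceil V/\eps^3\rceil$ independent trials. Let $\bar X$ be the average of $X$, and let $\bar X_E$ be the average of $X\mathbf 1\{\vy\in E\}$. By Chebyshev's inequality, each is within $\eps Z$ of its mean with probability at least $1-\eps$. Return $\bar X$ for part (a).

For part (b), return the assignment of one trial, chosen with probability proportional to its value of $X$. Return any assignment if all these values vanish. Given the trials, the output lies in $E$ with probability $\bar X_E/\bar X$. With probability at least $1-2\eps$, this ratio is within $O(\eps)$ of the Gibbs probability of $E$. As $E$ was arbitrary, the total variation error is $O(\eps)$. Rescaling $\eps$ proves both parts.

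We have described the trial with real arithmetic. Membership in a cell is an exact rational test. The logarithms of all densities and weights involved are bounded by a polynomial in the running time. Keeping polynomially many bits therefore changes the law of the run negligibly.
\end{proof}

\section{Tightness of the Running Time}
\label{sec:lower}

The randomized Exponential Time Hypothesis (rETH) states that, for some $c_0>0$, no bounded-error randomized algorithm solves 3-SAT on $N$ variables in time $O(2^{c_0N})$. By~\cite{IPZ}, the same then holds for 3-coloring graphs on $N$ vertices, with a different constant.

\begin{theorem}
\label{thm:lower}
Assume rETH. Consider the task of estimating $\log Z$ within additive error $n^{0.9}$, with probability at least $3/4$, for a single clique with $\lambda\le\beta/n$, at most $\beta$ values, and input length $\poly(n)$.
\begin{enumerate}
\item[(a)] For some $c>0$, no algorithm does this in time $(\beta+\log n)^{c\beta}n^{O(1)}$.
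\item[(b)] For every function $\omega(n)\to\infty$, no polynomial-time algorithm does this for all such cliques with $\beta\le\omega(n)\log n/\log\log n$.
\end{enumerate}
\end{theorem}

The hard cliques have $n/\beta\to\infty$, so they satisfy the hypothesis of Theorem~\ref{thm:main}. The lower bound also applies to marginals with inverse-polynomial error. Indeed, fixing the vertices one at a time to their most probable values recovers $Z$ from such marginals.

We first show which free energies a clique can realize. We then exhibit one with a circle of maximizers, and finally encode a coloring on a product of circles.

\subsection{Realizing a free energy}

For a function $g$ that is holomorphic near part of the strip $|\Im z|\le\pi$ and real on the real axis, put
\[
a_g(b)=\frac1\pi\Im g(b+i\pi).
\]
Let $\sgm(t)=1/(1+e^{-t})$. The next claim is a quantitative form of Stieltjes inversion: $g$ is a superposition of shifted copies of $\sgm$ with density $a_g$.

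\begin{claim}
\label{cl:real}
Let $T$ be a constant, let $s\to\infty$ be an integer parameter, and put $U=\lceil\ln s\rceil$. Let $E$ be a list of ordered pairs of distinct values from $\{1,\dots,R\}$. For each $e\in E$, let $g_e$ be holomorphic near the rectangle $|\Re z|\le U$, $|\Im z|\le\pi$, real on the real axis, and computable to any inverse-polynomial accuracy in time $\poly(s)$. Put $\mu_e=\int_{-U}^Ua_{g_e}$, and suppose that
\begin{enumerate}
\item[(i)] $a_{g_e}\ge0$ on $[-U,U]$;
\item[(ii)] $R$, $|E|$, and the maxima of $|g_e|$ and $|g_e'|$ on the rectangle are at most $s^{o(1)}$;
\item[(iii)] $\sum_{e\ni v}(|g_e(0)|+\mu_e)\le T-1$ for every value $v$.
\end{enumerate}
Define
\[
\Psi(x)=\sum_{e=(u,v)}\int_0^{x_u-x_v}g_e(t)\,dt-\tfrac12\|x\|_2^2.
\]
In time $\poly(s)$ we can construct a number $z_0$ and a single clique with $\lambda=1/(2s^2)$ and $n=s^2(\sum_e\mu_e+o(1))$, such that
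\[
\Big|\log Z-z_0-s^2\max_{\|x\|_\infty\le T}\Psi(x)\Big|\le s^{1+o(1)}.
\]
\end{claim}
\begin{proof}
Fix a real $t$ with $|t|\le2T$. The kernel $1/(1-e^{z-t})$ has one pole in the rectangle, at $z=t$, with residue $-1$. On the horizontal sides $z=b\pm i\pi$ it equals $\sgm(t-b)$. It is $O(1/s)$ on the right side and $1+O(1/s)$ on the left side. Integrating the kernel times $g_e$ around the rectangle gives
\begin{equation}
\label{eq:inv}
g_e(t)=\text{const}+\int_{-U}^U\sgm(t-b)\,a_{g_e}(b)\,db+O(s^{-1+o(1)}),
\end{equation}
where the constant does not depend on $t$.

For each $e=(u,v)$ and each multiple $b$ of $1/s$ in $[-U,U)$, create a nonnegative number of vertices that is within $2$ of $s\,a_{g_e}(b)$. Each has two options: $u$ with weight $e^{-b}$, and $v$ with weight $1$. Let $s^2\hat\mu_e$ be the number of vertices created for $e$. Then $\hat\mu_e=\mu_e+O(s^{-1+o(1)})$. These vertices contribute
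\[
s^2\big(\hat\mu_ex_v+\hat G_e(x_u-x_v)\big)
\]
to $A(x)$, where $\hat G_e(t)$ is $s^{-2}$ times the sum of $\log(1+e^{t-b})$ over them.

The derivative $\hat G_e'$ is a Riemann sum for the integral in \eqref{eq:inv}, with error $s^{-1+o(1)}$. Put $\kappa_e=g_e(0)-\hat G_e'(0)$. Then $\hat G_e'+\kappa_e$ is within $s^{-1+o(1)}$ of $g_e$ on $[-2T,2T]$. On the whole real line it is bounded in modulus by $|g_e(0)|+\hat\mu_e$.

It remains to correct the linear terms. Define the vector $\ell$ by
\[
\langle\ell,x\rangle=\sum_{e=(u,v)}\big(\kappa_e(x_u-x_v)-\hat\mu_ex_v\big),
\]
and multiply the weight of every option $v$ by $e^{\ell_v}$. In the variable $x=h+\ell$, the resulting clique has
\[
s^{-2}\Phi(h)=\sum_{e=(u,v)}\big(\hat G_e(x_u-x_v)+\kappa_e(x_u-x_v)\big)-\tfrac12\|x\|_2^2-\tfrac12\|\ell\|_2^2.
\]
By (iii), every critical point of this function satisfies $\|x\|_\infty\le T$, so its maximum is attained in that box. On the box it differs from $\Psi(x)+\sum_e\hat G_e(0)-\frac12\|\ell\|_2^2$ by at most $s^{-1+o(1)}$.

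Take $z_0=s^2(\sum_e\hat G_e(0)-\frac12\|\ell\|_2^2)$, computed to within $1$, and apply Claim~\ref{cl:mf}. Rounding the weights to rationals with relative error $1/n$ changes $\log Z$ by $O(1)$.
\end{proof}

\subsection{A circle of phases}

The gadget exploits the following fact. If $s_1+s_2+s_3=0$, then the $s_i$ are the roots of a cubic $s^3-rs-s_1s_2s_3$, where $r=\frac12\sum_is_i^2$. So on a circle around the origin of this plane, the three numbers $s_i^3-rs_i$ are always equal.

\begin{claim}
\label{cl:circle}
There are a constant $\Lambda\ge3$ and a function $g$, holomorphic near the strip $|\Im z|\le\pi$ and real on the real axis, with the following properties.
\begin{enumerate}
\item[(a)] $g(0)=0$, both $g$ and $g'$ are bounded on the strip, and $a_g$ is positive and integrable on $\RR$.
\item[(b)] Put $G_0(t)=\int_0^tg$. The maximizers of
\[
F(x)=G_0(x_1-x_2)+G_0(x_2-x_3)+G_0(x_3-x_1)-\tfrac12\|x\|_2^2
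\]
on $\RR^3$ are exactly the points of the circle
\[
O=\{x:\ x_1+x_2+x_3=0,\ \|x\|_2=\Lambda/2\}.
\]
\end{enumerate}
\end{claim}
\begin{proof}
Put $r=3/8$ and $w(y)=(1+y^2)^{1/3}$. Define
\[
\varphi(y)=\frac13\int_0^y\frac1{w(y')}\Big(1-\frac1{2w(y')}\Big)dy',\qquad\chi(t)=\varphi(t^3-rt).
\]
The function $\varphi$ is strictly increasing on $\RR$. Writing $w$ for $w(t^3-rt)$, we have
\[
\chi'(t)=\frac{t^2-r/3}{w}\Big(1-\frac1{2w}\Big).
\]
For real $t$ we have $w\ge t^2-r$, because $t^2(t^2-r)^2\ge(t^2-r)^3$. Hence $t^2-r/3\le w+1/4$, and
\[
1-\chi'(t)\ge\frac1{4w}\ge\frac{c}{1+t^2}
\]
for some constant $c>0$.

The finitely many zeros of $1+(t^3-rt)^2$ are not real, so $\chi$ extends holomorphically to a strip around the real axis. For large $|t|$ in that strip, $w/t^2$ is an analytic function of $t^{-2}$ with value $1$ at $0$. Consequently $|1-\chi'(t)|=O(1/(1+|t|^2))$ in the strip. Cauchy's estimate gives the same bound for $|\chi''|$ in a narrower strip. It follows that $\Re(1-\chi')>0$ on $|\Im t|\le\delta$, for some $\delta>0$.

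Choose an integer $\Lambda\ge\max(3,2\pi/\delta)$, and put
\[
g(t)=\tfrac13\big(t-\Lambda\chi(t/\Lambda)\big).
\]
On $|\Im t|\le\pi$, the derivative $g'$ has positive real part and is $O(1/(1+|t|^2))$. Since $a_g(b)=\frac1\pi\int_0^\pi\Re g'(b+iy)\,dy$, part (a) follows.

For (b), let $(s_1,s_2,s_3)=(x_1-x_2,\,x_2-x_3,\,x_3-x_1)/\Lambda$. These numbers sum to zero, and $3\|x\|_2^2=(\sum_ix_i)^2+\Lambda^2\sum_is_i^2$. Therefore
\[
F(x)=-\frac16\Big(\sum_ix_i\Big)^2-\frac{\Lambda^2}3\sum_{i=1}^3\int_0^{s_i}\chi .
\]
Since $g$ is bounded, $F\to-\infty$ at infinity, so $F$ attains its maximum at a critical point. A point is critical exactly when $\sum_ix_i=0$ and the three numbers $\chi(s_i)$ are equal. The latter means that the three numbers $s_i^3-rs_i$ are equal.

If $s_i\ne s_j$ for some pair, this forces $r=s_i^2+s_is_j+s_j^2=\frac12(s_1^2+s_2^2+s_3^2)$, so $x\in O$. Otherwise $x=0$. Conversely, every point of $O$ is critical, by the fact stated before the claim. So $F$ is constant on $O$. The origin is not a maximizer, because $\chi(0)=0$ and $\chi'(0)<0$.
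\end{proof}

We record two consequences. First, the coordinate $x_1$ takes every value in $[-1,1]$ on $O$. Second, $F$ is real analytic. Writing $F^*$ for its maximum, the \L ojasiewicz inequality~\cite{BiM} gives, for each fixed $T$, constants $c_1>0$ and $p_0\ge2$ with
\begin{equation}
\label{eq:loj}
F(x)\le F^*-c_1\operatorname{dist}(x,O)^{p_0}\qquad(\|x\|_\infty\le T).
\end{equation}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a graph on $N$ vertices and an integer $s\ge2^{\sqrt N}$, to be chosen later. Every polynomial in $N$ is then $s^{o(1)}$.

\paragraph{Step 1: difference constraints.}
We group vertices, as is usual in lower bounds of this type~\cite{LokMS}. Put $\ell=\lfloor\frac18\log_3N\rfloor$ and $k=3^\ell$. After adding isolated vertices, divide the graph into $D=\lceil N/\ell\rceil$ blocks of size $\ell$. Number the colorings of each block by $1,\dots,k$.

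A pair $(i,j)$ is \emph{compatible} for two distinct blocks $p,q$ if coloring them by $i$ and $j$ creates no monochromatic edge between them. For $p=q$, it is compatible if $i=j$ and this coloring is proper on the block.

Introduce $2D+1$ real variables $\xi_0,\xi_p,\xi_p'$, with the constraints
\begin{gather*}
\xi_p-\xi_0\in\{i/k^2:1\le i\le k\},\qquad\xi_q'-\xi_0\in\{j/k:1\le j\le k\},\\
\xi_p-\xi_q'\in\{i/k^2-j/k:(i,j)\text{ is compatible for }p,q\}
\end{gather*}
for all $p$ and $q$. A proper coloring gives a solution in $[0,1]^{2D+1}$.

Conversely, suppose that all constraints hold to within $1/(4k^2)$. The first two kinds select indices $i_p$ and $j_q$. The third kind then forces $i_p-kj_q=i-kj$ for a compatible pair $(i,j)$, since these integers differ by at most $3/4$. This equation implies $(i_p,j_q)=(i,j)$. So the $i_p$ form a proper coloring.

For a constraint $\gamma$ with allowed set $A_\gamma$, put $\Pi_\gamma(t)=\prod_{a\in A_\gamma}(t-a)^2$. Its degree is at most $2k^2$, and $k^2\le\sqrt{\log_2s}$. If the graph is not 3-colorable, then every real assignment makes some $\Pi_\gamma$ at least
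\[
\pi_0:=(4k^2)^{-2k^2}=s^{-o(1)}.
\]
On the rectangle of Claim~\ref{cl:real}, both $|\Pi_\gamma'|$ and $|\Pi_\gamma''|$ are at most
\[
M:=4k^4(U+5)^{2k^2}=s^{o(1)}.
\]

\paragraph{Step 2: the clique.}
Give each of the $2D+1$ variables a group of three values. On the three cyclically ordered pairs inside each group, place the function $g$ of Claim~\ref{cl:circle}. It is given by an explicit integral, so it can be evaluated as Claim~\ref{cl:real} requires. The first coordinate of a group will represent its variable.

Put $\tau=s^{-0.1}$. A constraint $\gamma$ concerns two groups, between which there are nine pairs of values. On the pair of first values, oriented as in the constraint, place
\[
g_e(t)=\tau\big(Mt-\Pi_\gamma'(t)\big).
\]
On the other eight pairs place $g_e(t)=\tau Mt$. The term $Mt$ adds $\tau M$ to $a_{g_e}$, which makes $a_{g_e}$ nonnegative.

Together, the pairs between groups contribute only $\tau s^{o(1)}=o(1)$ to the sums in condition (iii). So Claim~\ref{cl:real} applies with an absolute constant $T$, which we take to be at least $\Lambda$. The resulting clique has
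\[
R=3(2D+1),\qquad n=\Theta(Ds^2),\qquad\lambda n=\Theta(D).
\]
We may therefore take $\beta=\max(R,\lambda n)=O(N/\log N)$.

\paragraph{Step 3: the gap.}
Let $x^{(a)}\in\RR^3$ be the field on group $a$. Up to a known additive constant,
\[
\Psi(x)=\sum_aF(x^{(a)})+\tau V(x),
\]
where, summing over the constraints $\gamma$ and their groups $a,a'$,
\[
V(x)=\sum_{\gamma}\Big(\frac M2\sum_{i,j=1}^3\big(x_i^{(a)}-x_j^{(a')}\big)^2-\Pi_\gamma\big(x_1^{(a)}-x_1^{(a')}\big)\Big).
\]
When both groups lie on $O$, the double sum equals $3\Lambda^2/2$. So on the product of the circles, $V=V_0-\sum_\gamma\Pi_\gamma$ for a known constant $V_0$. Put $\Psi_0=(2D+1)F^*+\tau V_0$. We can compute $\Psi_0$ to within $1/s$ by evaluating $F$ at one point of $O$.

If the graph is 3-colorable, then $\max\Psi\ge\Psi_0$ on the box $\|x\|_\infty\le T$.

Suppose that it is not, and let $x$ lie in this box. Let $\rho$ be the largest distance from a group $x^{(a)}$ to $O$. Moving every group to a nearest point of $O$ changes $V$ by at most $M_1\rho$, where $M_1=s^{o(1)}$. By \eqref{eq:loj},
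\[
\Psi(x)\le\Psi_0-\tau\pi_0+\tau M_1\rho-c_1\rho^{p_0}.
\]
For every $\rho\ge0$, the last two terms sum to at most $O\big((\tau M_1)^{p_0/(p_0-1)}\big)$. For large $N$ this is at most $\tau\pi_0/2$. Hence $\max\Psi\le\Psi_0-\tau\pi_0/2$.

By Claim~\ref{cl:real}, the values of $\log Z$ in the two cases are separated, around a computable threshold, by
\[
s^2\tau\pi_0/2-s^{1+o(1)}=s^{1.9-o(1)}.
\]
Since $n^{0.9}=s^{1.8+o(1)}$, an estimate of $\log Z$ within $n^{0.9}$ decides 3-colorability. The construction takes time $\poly(s)$.

\paragraph{Step 4: the choice of $s$.}
For (a), take $s=2^{\lceil\sqrt N\rceil}$. Then $\beta+\log n=O(N)$ and $\beta=O(N/\log N)$. An algorithm with running time $(\beta+\log n)^{c\beta}n^{O(1)}$ would decide 3-colorability in time $2^{O(cN)+O(\sqrt N)}$. For small $c$ this contradicts rETH.

For (b), suppose that an algorithm runs in time $n^{O(1)}$. Fix $\epsilon>0$ and take $s=2^{\lceil\epsilon N\rceil}$. Then $\beta=O(\log n/(\epsilon\log\log n))$, which is below $\omega(n)\log n/\log\log n$ for large $N$. So 3-colorability is decided in time $2^{O(\epsilon N)}$, with an implied constant independent of $\epsilon$. This again contradicts rETH.
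\end{proof}

These cliques are also instances of Theorem~\ref{thm:rank}, with unit vectors as features and $d=R=\Theta(\lambda n)$. Under rETH, the exponent $O(d)$ in that theorem therefore cannot be replaced by $o(d)$.

\section{Conclusions and Future Work}
\label{sec:conc}

We studied collective models with attractive Potts couplings at most $\beta/n$, a bounded number of properties per instance, and $n/\beta$ above a constant. Their partition function can be approximated with an overhead of $(\beta+\log n)^{O(\beta)}$ over polynomial time. Under rETH, this overhead is necessary up to the constant in the exponent. The number of property values enters only polynomially. For $\beta=O(\log n/\log\log n)$, the expectations needed to train the couplings by maximum likelihood can thus be estimated in polynomial time, although exact MAP inference remains NP-hard.

\subsection*{Future directions}

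Our results are theoretical, and we have not tried to optimize the constants, which are large. A practical version of the moment recurrence in Theorem~\ref{thm:int} would be useful.

The bound $\lambda_c\le\beta/n$ refers to the total number of instances. It does not cover many small cliques with strong couplings. Our proofs also do not cover negative couplings or arbitrary dense weighted graphs, and it would be interesting to determine the exact exponent for these. Finally, Theorem~\ref{thm:main} is randomized while Theorem~\ref{thm:rank} is not. We do not know whether randomness is needed when the ranges are unbounded.

\end{document}
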